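# On the price of removing the analytical limitations of paired experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a paired experiment, standard errors for the sample average treatment effect are inflated by any variation in effects across pairs that covariates fail to explain. We ask how cheaply this inflation can be removed when the randomization may be changed along with the analysis. The best remedy is to give the same treatment to both members of a few randomly chosen pairs, of order $\sqrt B$ among $B$. We find the minimax expected length of a randomization-based confidence interval to second order, with its exact constant, over all intervals and all designs, including response-adaptive ones. Suppose that regression-based variance estimators exceed Neyman's bound by a factor of at most $R>1$, and that within-pair differences have kurtosis at most $\kappa>3$. Relative to an oracle who pairs and knows Neyman's bound, the minimax length is $1+\frac z2\sqrt{(\kappa-1)R/B}+o(B^{-1/2})$, where $z$ is the normal critical value. In the limit, no analysis of a strictly paired design does better than $\sqrt R$, and no analysis of quartets does better than $\sqrt{1+R/2}$.

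## 1 Introduction

### 1.1 What covariates leave behind

When every block has two or more individuals in each arm, the variance estimator of Neyman (1923) is unbiased provided that effects are constant within blocks. The usual estimator for pairs is also inflated by differences in effects between pairs (Imai, 2008). This led Klar and Donner (1997) and Imbens (2011) to recommend larger blocks despite their lower precision.

Fogarty (2018) reduced the inflation by regressing the paired differences on covariates. His comparison of pairs with quartets shows that the remedy is partial, since heterogeneity missed by the regression remains in the standard error. Other estimators compare similar pairs (Abadie and Imbens, 2008; Bai et al., 2025, 2026) or optimize over quadratic bounds (Harshaw et al., 2021). These too need some knowledge of which pairs have similar effects. Indeed, results of Klosin and Roth (2026) imply that every conservative quadratic estimator that is exact under the sharp null has a bias governed by the pair-level effects. For twins, eyes or classrooms within a school, much of what a pair shares may never be recorded.

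This work on variance estimation takes the design as given. We instead ask how close any design, with any analysis, can come to the interval one would report under pairing if Neyman's bound were known.

### 1.2 An insight from the estimation of pure error

Call a pair *broken* if its members receive the same treatment. The difference between their responses contains no pair-level effect, so it measures the noise that an intact pair confounds with heterogeneity. Breaking $k$ pairs lengthens the interval by a fraction of order $k/B$ through lost comparisons. Estimating the noise from only $k$ pairs lengthens it by a fraction of order $1/k$. This suggests taking $k$ of order $\sqrt B$.

Giving up precision in order to estimate error is an old idea. The crossover design of Balaam (1968) includes subjects who receive one treatment twice. Fuller (1970) and Zinger (1980) perturb one-per-stratum and systematic samples to permit unbiased variance estimation. Gilmour and Trinca (2012) build pure-error degrees of freedom into design criteria for normal linear models. Mukerjee et al. (2018) relate the attainable bias of a variance estimator to second-order assignment probabilities, and our Proposition 1 is an elementary calculation in that spirit.

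Our contribution is the optimality theory in §4. We show that the two costs above are unavoidable for every design and every interval, find their exact constants, and attain them without a model for the outcomes. We know of no earlier result that does so.

## 2 The sample average treatment effect

### 2.1 Notation for a paired population

Individual $j\in\{1,2\}$ of pair $i\in\{1,\dots,B\}$ has fixed potential outcomes $r_{1ij}$ and $r_{0ij}$, collected in $\mathcal F$. Let $\tau_{ij}=r_{1ij}-r_{0ij}$ and $\bar\tau_i=(\tau_{i1}+\tau_{i2})/2$. The estimand is $\bar\Delta=B^{-1}\sum_i\bar\tau_i$. Define
$$d_{1i}=r_{1i1}-r_{1i2},\qquad d_{0i}=r_{0i1}-r_{0i2},\qquad d_i=(d_{1i}+d_{0i})/2.$$
In an intact pair, the treated-minus-control difference is $\hat\tau_i=\bar\tau_i+\epsilon_id_i$, where $\epsilon_i=1$ if the first member is treated and $\epsilon_i=-1$ otherwise. In a broken pair, the observed difference $D_i$ is $d_{1i}$ or $d_{0i}$.

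Let $Q$ be a fixed $B\times L$ covariate matrix of full column rank. It has rows $q_i^T$, hat matrix $H_Q$, and first column $\mathbf e=(1,\dots,1)^T$. Write $\mathbf u=(I-H_Q)\bar{\boldsymbol\tau}$ for the unexplained effects. Fix $\alpha\in(0,1)$, and let $\Psi(t)=2\Phi(t)-1$ and $z=\Psi^{-1}(1-\alpha)$.

### 2.2 A comparison of three variances

Set
$$\delta=\frac1B\sum_id_i^2,\qquad \nu=\frac1{2B}\sum_i(d_{1i}^2+d_{0i}^2),\qquad \omega^2=\delta+\frac1B\sum_iu_i^2.$$
Under pairing, the difference in means has variance $\delta/B$. Neyman's bound for this variance is $\nu/B$, and
$$\nu-\delta=\frac1{4B}\sum_i(\tau_{i1}-\tau_{i2})^2.$$
The bound is thus exact when effects are constant within pairs. By Theorem 2 of Fogarty (2018), the regression-based estimators built from $Q$ instead estimate $\omega^2/B$.

Two features of the population will determine the price:
$$R_{\mathcal F}=\frac{\omega^2}{\nu},\qquad \kappa_{\mathcal F}=\frac{1}{2B\nu^2}\sum_i(d_{1i}^4+d_{0i}^4).$$
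The first is the inflation remaining after regression. The second is the kurtosis of the within-pair differences.

## 3 Nearly paired experiments

### 3.1 A design and a variance estimator

The *nearly paired design* draws a simple random sample $\mathcal K$ of $k$ pairs. The first member of every pair is assigned by an independent fair coin. The second member receives the same treatment if the pair is in $\mathcal K$, and the opposite treatment otherwise.

Let $n=B-k$. Regress $\hat\tau_i$ on $q_i$ over the $n$ intact pairs, obtaining coefficients $\hat{\mathbf b}$ and residual mean square $\hat\omega^2$. Define
$$\hat\Delta=\frac1B\Big(\sum_{i\notin\mathcal K}\hat\tau_i+\sum_{i\in\mathcal K}q_i^T\hat{\mathbf b}\Big),\qquad \hat\nu=\frac1k\sum_{i\in\mathcal K}D_i^2,\qquad S^2=\frac1B\Big(\hat\nu+\frac kn\hat\omega^2\Big).$$
When $Q=\mathbf e$, $\hat\Delta$ is the mean difference among the intact pairs.

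**Proposition 1.** *If $Q=\mathbf e$ and $1\le k\le B-2$, then $\hat\Delta$ is unbiased and*
$$\mathbb E[S^2\mid\mathcal F]-\operatorname{var}(\hat\Delta\mid\mathcal F)=\frac1{4B^2}\sum_i(\tau_{i1}-\tau_{i2})^2.$$

*Proof.* Given $\mathcal K$, the mean of $\hat\Delta$ is the average of $\bar\tau_i$ over a simple random sample of size $n$, and its variance is $n^{-2}\sum_{i\notin\mathcal K}d_i^2$. Unbiasedness follows. With $S_\tau^2=\sum_iu_i^2/(B-1)$,
$$\operatorname{var}(\hat\Delta\mid\mathcal F)=\frac\delta n+\frac{k}{Bn}S_\tau^2=\frac\delta B+\frac k{Bn}(\delta+S_\tau^2).$$
Finally, $\mathbb E[\hat\omega^2\mid\mathcal F]=\delta+S_\tau^2$ and $\mathbb E[\hat\nu\mid\mathcal F]=\nu$. ∎

This bias has the same form as in a coarsely stratified experiment. Heterogeneity between pairs does not enter it.

Pairs are the hard case among finely stratified designs. In a block of size $m\ge3$, let a fair coin decide which arm has the single individual. Write $\sigma_1^2,\sigma_0^2,\sigma_\tau^2$ for the within-block variances of the potential outcomes and effects, with divisor $m-1$. The block's difference in means has variance
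$$\frac{m(\sigma_1^2+\sigma_0^2)}{2(m-1)}-\frac{\sigma_\tau^2}{m}.$$
The first term is estimated without bias by $m/(m-1)$ times the sample variance in the larger arm. The coin costs no precision when effects are constant within the block. Pairs have no such option, so we confine attention to them.

### 3.2 A confidence interval

Let $\hat\kappa=\sum_{i\in\mathcal K}D_i^4/(k\hat\nu^2)$, with $\hat\kappa=1$ if $\hat\nu=0$. We use the interval
$$\hat\Delta\pm(c+\xi)_+S,\qquad c=z\Big\{1+\frac{(z^2+1)(\hat\kappa-1)}{8k}\Big\},\tag{1}$$
where $\xi$ is an independent normal variable with mean $B^{-2/3}$ and variance $B^{-3/4}$.

The correction in $c$ is of the kind introduced by Welch (1947), and corresponds to $2k/(\hat\kappa-1)$ degrees of freedom. The vanishing perturbation $\xi$ is a technical device. It removes lattice effects in the randomization distribution, which can be as large as the terms we wish to identify. Theorem 1 also covers the interval without it.

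## 4 The price of removing the limitation

### 4.1 Populations and procedures

Fix $R>1$ and $\kappa>3$, and let $B\to\infty$.

**Condition 1** *(Bounded Leverage).* $L$ is fixed, and the diagonal entries of $H_Q$ are at most $(\log B)^2/B$.

**Condition 2** *(Bounded Inflation and Kurtosis).* $\nu>0$, $R_{\mathcal F}\le R$ and $\kappa_{\mathcal F}\le\kappa$. Further, $|d_{1i}|$, $|d_{0i}|$ and $|u_i|$ are at most $\sqrt\nu\log B$ for all $i$.

Assume Condition 1 throughout this section, and let $\mathcal P_B$ be the set of populations satisfying Condition 2. Adding a constant to all four potential outcomes in a pair does not affect membership, so pairs may differ arbitrarily in level.

A *procedure* assigns the $2B$ individuals one at a time and then reports an interval $\mathcal C$. The order, the assignments and the interval may depend on covariates, on responses already observed, on external randomness, and on $R$ and $\kappa$. A procedure is *valid* if $\operatorname{pr}(\bar\Delta\in\mathcal C\mid\mathcal F)\ge1-\alpha$ for every $\mathcal F\in\mathcal P_B$. Its *relative length* is
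$$\rho_B=\sup_{\mathcal F\in\mathcal P_B}\frac{\mathbb E[\,|\mathcal C|\mid\mathcal F]}{2z\sqrt{\nu/B}}.$$
The denominator is the length reported by an oracle who pairs and knows Neyman's bound.

### 4.2 Asymptotic performance and optimality

**Theorem 1.** *Suppose $k/\sqrt B\to x\in(0,\infty)$. The nearly paired design with interval (1) is valid for all sufficiently large $B$. Uniformly over $\mathcal P_B$,*
$$\frac{\mathbb E[\,|\mathcal C|\mid\mathcal F]}{2z\sqrt{\nu/B}}=1+\frac{z^2(\kappa_{\mathcal F}-1)}{8k}+\frac{kR_{\mathcal F}}{2B}+O(B^{-2/3}).$$
*If $\xi$ is replaced by zero, the expansion still holds and the coverage is at least $1-\alpha-O(B^{-1/2})$.*

**Theorem 2.** *Every sequence of valid procedures satisfies*
$$\liminf_{B\to\infty}\sqrt B(\rho_B-1)\ge\frac z2\sqrt{(\kappa-1)R}.$$
*If the number $k$ of broken pairs is nonrandom and $k/\sqrt B\to x\in[0,\infty]$, the right side may be replaced by*
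$$\frac{z^2(\kappa-1)}{8x}+\frac{Rx}2,$$
*which is read as $+\infty$ at the endpoints.*

The proofs are in the appendix. Minimizing over $x$ gives our main conclusion.

**Corollary 1.** *The infimum of $\rho_B$ over all valid procedures is*
$$1+\frac z2\sqrt{\frac{(\kappa-1)R}{B}}+o(B^{-1/2}).$$
*It is attained to this order by the nearly paired design with*
$$k\sim\frac z2\sqrt{\frac{(\kappa-1)B}{R}}.\tag{2}$$
*Any valid procedure that attains it with a nonrandom number of broken pairs satisfies (2).*

In terms of sample size, matching the oracle costs about $z\sqrt{(\kappa-1)RB}$ additional pairs. Strict pairing with a regression-based standard error costs about $(R-1)B$. Good covariates still help, by lowering $R$, but a poor regression now affects only the second-order term.

The interval (1) does not involve $R$ or $\kappa$. They enter only through the choice of $k$. Missing (2) by a factor of two raises the second-order term by one quarter.

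### 4.3 Neither pairs nor quartets

The conventional designs lose at first order, however they are analysed.

**Proposition 2.** *Consider a sequence of valid procedures.*

*(a) If no pair is ever broken, then $\liminf\rho_B\ge\sqrt R$.*

*(b) If the design does not use responses, and the fraction of broken pairs converges in probability to $f\in(0,1)$, then $\liminf\rho_B\ge\{1+Rf/(1-f)\}^{1/2}$.*

The proof is in the appendix. Part (a) is the familiar confounding of noise with heterogeneity, stated for arbitrary intervals. Merging the pairs into quartets and treating two of each four gives $f=1/3$, and hence the bound $\sqrt{1+R/2}$. Balanced complete randomization gives $f=1/2$ and the bound $\sqrt{1+R}$.

## 5 An illustration with normal outcomes

A normal model allows an exact comparison at moderate $B$. Take $Q=\mathbf e$. Suppose that $d_{1i}=d_{0i}\sim\mathcal N(0,\sigma^2)$ and $\bar\tau_i\sim\mathcal N(\mu,(R-1)\sigma^2)$, all independently, where now $R\ge1$. Let $t_m$ be the $1-\alpha/2$ quantile of Student's distribution with $m$ degrees of freedom. The following applies the argument of Banerjee (1961) for the Behrens–Fisher problem.

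**Proposition 3.** *In this model, for $1\le k\le B-2$, the interval*
$$\hat\Delta\pm B^{-1/2}\big(t_k^2\hat\nu+t_{n-1}^2k\hat\omega^2/n\big)^{1/2}$$
*contains $\bar\Delta$ with probability at least $1-\alpha$.*

*Proof.* The error $\hat\Delta-\bar\Delta$ is centered normal with variance $\sigma^2(1+Rk/n)/B$. It is independent of the independent variables $U_1=\hat\nu/\sigma^2\sim\chi^2_k/k$ and $U_2=\hat\omega^2/(R\sigma^2)\sim\chi^2_{n-1}/(n-1)$. With $\theta=(1+Rk/n)^{-1}$, the coverage is
$$\mathbb E\,\Psi\big(\{\theta t_k^2U_1+(1-\theta)t_{n-1}^2U_2\}^{1/2}\big).$$
This is at least $1-\alpha$ because $t\mapsto\Psi(\sqrt t)$ is concave. ∎

At $\alpha=0.05$, normal kurtosis and $R=2$, formula (2) gives $k\approx0.98\sqrt B$. Table 1 therefore takes $k=\sqrt B$. Its entries are $t_{B-1}\sqrt R/z$ for the paired $t$ interval and $(t_k^2+t_{n-1}^2Rk/n)^{1/2}/z$ for the interval of Proposition 3.

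*Table 1. Root mean square length of 95% intervals, divided by $2z\sigma/\sqrt B$.*

| $B$ | Design | $R=1$ | $R=2$ | $R=4$ |
|---|---|---|---|---|
| 100 | Paired | 1.01 | 1.43 | 2.02 |
| 100 | 10 pairs broken | 1.19 | 1.23 | 1.32 |
| 400 | Paired | 1.00 | 1.42 | 2.01 |
| 400 | 20 pairs broken | 1.09 | 1.11 | 1.16 |
| 2500 | Paired | 1.00 | 1.41 | 2.00 |
| 2500 | 50 pairs broken | 1.03 | 1.04 | 1.06 |

Breaking pairs lengthens the interval when there is no heterogeneity, but that loss vanishes as $B$ grows. The loss from strict pairing under heterogeneity persists.

## 6 Discussion

The precision of pairs and the variance estimation of larger blocks can be had together, at a relative cost of order $B^{-1/2}$. Adapting the design to the responses cannot lower the worst-case cost.

Our comparisons are worst cases over populations in which pair levels are unrestricted and the residual effects have no known structure. If effects are known to vary smoothly with recorded covariates, estimators such as those of Bai et al. (2025, 2026) can remove the first-order inflation under strict pairing. Quartets made of pairs with similar levels can likewise do better than Proposition 2 indicates.

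Theorem 1 holds for any kurtosis bound. Our proof of Theorem 2 uses normal scale mixtures and needs $\kappa>3$, so we do not claim that the constant is sharp for classes restricted to lighter tails.

## Appendix A: Lemmas

We write $O^*(a_B)$ for a quantity bounded by a constant times $a_B$ times a fixed power of $\log B$. An event is *negligible* if its probability is $O(B^{-2})$.

**Lemma 1.** *Let $X=\sum_i\epsilon_ib_i$, with independent fair signs $\epsilon_i$. Suppose that $\sigma^2=\sum_ib_i^2$ is bounded away from zero and infinity, and that $b=\max_i|b_i|=O^*(B^{-1/2})$. Let $G\sim\mathcal N(0,\eta^2)$ be independent of $X$, with $\eta\ge B^{-3/8}/2$. Then*
$$\sup_t\Big|\operatorname{pr}(X+G\le t)-\Phi\big(t/\sqrt{\sigma^2+\eta^2}\big)\Big|=O^*(B^{-1}).$$

*Proof.* For $|y|\le1$ we have $-y^2/2-y^4\le\log\cos y\le-y^2/2$. Hence, for $|t|\le1/b$,
$$\Big|\prod_i\cos(tb_i)-e^{-\sigma^2t^2/2}\Big|\le\sigma^2b^2t^4e^{-\sigma^2t^2/2}.$$
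By Fourier inversion, the supremum is at most the integral over $t>0$ of the left side times $e^{-\eta^2t^2/2}/(\pi t)$. This is $O(b^2)+O(e^{-\eta^2/(2b^2)})$. ∎

For the lower bounds we draw the population at random. Given some random parameters, let $(\tau_i,d_i)$ be independent and identically distributed, possibly together with unobserved labels. Assume that their law is unchanged by reversing the sign of $d_i$, and that $\mathbb E(|\tau_i|+|d_i|)=O(1)$. With independent levels $a_i$ uniform on $[-B^3,B^3]$, set
$$r_{0i1}=a_i+d_i,\qquad r_{0i2}=a_i,\qquad r_{1ij}=r_{0ij}+\tau_i.\tag{3}$$

A *reduced procedure* inspects the pairs one at a time. Using earlier observations and external randomness, it decides whether to break the next pair. It then observes $d_i$ if it breaks the pair, and $Y_i=\tau_i+d_i$ otherwise.

**Lemma 2.** *Under (3), any procedure can be coupled with a reduced procedure so that, outside a negligible event, they have the same parameters, labels, values of $\tau_i$ and $|d_i|$, broken pairs and interval.*

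*Proof.* The first response seen in pair $i$ is $a_i+c_i$, where $|c_i|\le|\tau_i|+|d_i|$. Up to that moment, nothing has depended on $a_i$. Modify the experiment by replacing $a_i$ with $a_i-c_i$ at that moment. Over all pairs, this changes the joint law by at most $\sum_i\mathbb E(|\tau_i|+|d_i|)/(2B^3)=O(B^{-2})$ in total variation.

In the modified experiment, the first responses are independent uniform variables and may be treated as external randomness. The second response in a pair reveals exactly $d_i$ or $\tau_i\pm d_i$. The sign is chosen before anything about $d_i$ is seen, so by symmetry it can be absorbed into $d_i$. ∎

**Lemma 3.** *Consider a reduced procedure and a group of pairs independent of the remaining pairs. Within the group, given $m$, let $d_i\sim\mathcal N(0,s^2)$ and $\tau_i\sim\mathcal N(m,w^2-s^2)$ all be independent. Let $m$ be normal with variance $1/\lambda$. If $n_1$ pairs of the group are intact and $k_1$ are broken, then, given the observations, the group's total of $\tau_i$ is normal with variance*
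$$V=n_1s^2\Big(1-\frac{s^2}{w^2}\Big)+k_1(w^2-s^2)+\frac{(n_1s^2/w^2+k_1)^2}{n_1/w^2+\lambda}.$$
*Moreover, $V\ge(n_1+k_1)s^2+k_1w^2-\lambda s^4$.*

*Proof.* The probabilities of the procedure's decisions depend only on observed quantities, so they cancel from the posterior. Given $m$ and $Y_i$, the effect in an intact pair is normal with mean $Y_i-(s^2/w^2)(Y_i-m)$ and variance $s^2(1-s^2/w^2)$. Given $m$, the effect in a broken pair retains its law $\mathcal N(m,w^2-s^2)$. The posterior of $m$ is normal with precision $n_1/w^2+\lambda$. Combining these gives $V$. For the inequality, apply $a^2/b\ge2as^2-bs^4$ to the last term. ∎

## Appendix B: Proof of Theorem 1

Rescale so that $\nu=1$. Then $\delta\le1$ and $\omega^2=R_{\mathcal F}$. Choose the columns of $Q$ so that $Q^TQ=BI$, which gives $\|q_i\|\le\log B$. All bounds below are uniform over $\mathcal P_B$.

**The estimation error.** For every $i$, put
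$$g_i=q_i^T\Big(\sum_{j\notin\mathcal K}q_jq_j^T\Big)^{-1}\sum_{j\in\mathcal K}q_j.$$
The matrix being inverted is $B\{I+O^*(B^{-1/2})\}$ for every $\mathcal K$. Since $\sum_ig_iu_i=0$, we have $\sqrt B(\hat\Delta-\bar\Delta)=X+A$, where
$$X=B^{-1/2}\sum_{i\notin\mathcal K}(1+g_i)\epsilon_id_i,\qquad A=-B^{-1/2}\sum_{i\in\mathcal K}(1+g_i)u_i.$$

Let $y=\hat\nu-1$ and $A_0=-B^{-1/2}\sum_{i\in\mathcal K}u_i$. The variance formulas for simple random sampling give
$$\mathbb Ey=0,\qquad \mathbb Ey^2=\frac{\kappa_{\mathcal F}-1}k+O(B^{-1}),\qquad \mathbb EA_0^2=\frac kB(\omega^2-\delta)+O(B^{-1}).\tag{4}$$

Apply the inequalities of Hoeffding (1963) for independent sums and for sampling without replacement. Outside a negligible event, they show that $y$, $A_0$ and $\hat\kappa-\kappa_{\mathcal F}$ are $O^*(B^{-1/4})$, and that
$$g_i=k/B+O^*(B^{-3/4}),\qquad \sum_{i\in\mathcal K}d_i^2=k\delta+O^*(B^{1/4}).$$
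It follows that
$$A^2=A_0^2+O^*(B^{-3/4}),\qquad \operatorname{var}(X\mid\mathcal K)=\delta(1+k/B)+O^*(B^{-3/4}).\tag{5}$$

The same inequalities give $\sum_{i\notin\mathcal K}(u_i+\epsilon_id_i)^2=B\omega^2+O^*(B^{1/2})$ and $\sum_{i\notin\mathcal K}q_i(u_i+\epsilon_id_i)=O^*(B^{1/2})$. Hence $\hat\omega^2=\omega^2+O^*(B^{-1/2})$.

**The length.** Outside a negligible event we also have $\xi=O^*(B^{-3/8})$. Expanding the square root in $S$ gives
$$\sqrt B(c+\xi)_+S=h+\xi\sqrt{\hat\nu}+O^*(B^{-3/4}),\tag{6}$$
where
$$h=z\Big\{1+\frac y2-\frac{y^2}8+\frac{(z^2+1)(\kappa_{\mathcal F}-1)}{8k}+\frac{k\omega^2}{2B}\Big\}.$$
Because $\hat\kappa\le k$, the left side of (6) and its approximation are always $O^*(1)(1+|\xi|)$. The negligible event may therefore be ignored in expectations. Equations (4) and (6) give the stated length, with or without $\xi$.

**The coverage.** If $\delta\le\alpha z^2/2$, then (5), (6) and Chebyshev's inequality bound the noncoverage by $\alpha/2+o(1)$. Assume from now on that $\delta>\alpha z^2/2$.

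Condition on $\mathcal K$ and on the treatments of the broken pairs. Let $G=(\xi-B^{-2/3})\sqrt{\hat\nu}$. By (6), outside a negligible event, coverage occurs whenever $|X+A|\le h'+G$. Here $h'=h+B^{-2/3}-O^*(B^{-3/4})$, with a nonrandom last term.

Put $\sigma^2=\operatorname{var}(X\mid\mathcal K)+B^{-3/4}\hat\nu$. Applying Lemma 1 to $X-G$ and $-X-G$ bounds the conditional probability of this event below, up to $O^*(B^{-1})$, by
$$\Phi\Big(\frac{h'-A}\sigma\Big)+\Phi\Big(\frac{h'+A}\sigma\Big)-1=\Psi\Big(\frac{h'}{\sqrt{\sigma^2+A^2}}\Big)+O(A^4).$$
Here $A^4=O^*(B^{-1})$. By (5), $\sigma^2+A^2\le1+\delta k/B+A_0^2+O^*(B^{-3/4})$. The argument of $\Psi$ is therefore at least $z(1+t)$, where
$$t=\frac y2-\frac{y^2}8+\frac{(z^2+1)(\kappa_{\mathcal F}-1)}{8k}+\frac{k(\omega^2-\delta)}{2B}-\frac{A_0^2}2+\frac{B^{-2/3}}z+O^*(B^{-3/4}).$$

Now $t^2=y^2/4+O^*(B^{-3/4})$, and
$$\Psi(z(1+t))=1-\alpha+z\Psi'(z)(t-z^2t^2/2)+O(|t|^3).$$
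On taking expectations, all terms of order $B^{-1/2}$ cancel by (4). The coverage is thus at least $1-\alpha+\Psi'(z)B^{-2/3}-O^*(B^{-3/4})$, which exceeds $1-\alpha$ for large $B$.

When $\xi=0$, use the Berry–Esseen theorem in place of Lemma 1. Its error is $O(B^{-1/2})$, because $B^{-1}\sum_i|d_i|^3\le\kappa^{3/4}$. ∎

## Appendix C: Proof of Theorem 2

We construct a prior under which intact pairs carry almost no information about the noise variance. We then show that the length of any nearly optimal interval must estimate that variance. What remains is an estimation problem with a sampling cost, of the kind studied by Bickel and Yahav (1968).

Fix $\kappa_0\in(3,\kappa)$, $R_0\in(1,R)$ and $\varepsilon\in(0,1)$. Constants may depend on these choices, but not on the procedure. We may assume $\rho_B<\infty$.

**Step 1: The prior.** Put $p_0=3/\kappa_0$. Choose $\bar p$ with $p_0<\bar p<\min(1,R_0p_0)$, and set $w^2=R_0p_0/\bar p>1$. For $s$ near 1, define
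$$p=\frac{p_0s}{1-p_0+p_0s},\qquad v=ps^2,\qquad \varphi=p/\bar p,\qquad R_v=\bar pw^2/v.$$
We use $v$, which increases smoothly with $s$, as the parameter.

Let $U$ be a compact interval centered at $p_0$ on which $s<w$, $p<\bar p$, $3/p<\kappa$ and $R_v<R$. We will shorten $U$ as needed, independently of $B$. Give $v$ a smooth prior density on $U$ that vanishes at the endpoints and has finite Fisher information.

Independently, draw $\mu$ and $\beta$ as independent centered normals with variance $B^{-1/3}$. Put $m_1=\mu+(1-\varphi)\beta$ and $m_2=\mu-\varphi\beta$. Give each pair a label and generate it as follows, with $d_i$ and $\tau_i$ independent given the label.

| Label | Probability | $d_i$ | $\tau_i$ |
|---|---|---|---|
| 1 | $p$ | $\mathcal N(0,s^2)$ | $\mathcal N(m_1,w^2-s^2)$ |
| 2 | $\bar p-p$ | $0$ | $\mathcal N(m_2,w^2)$ |
| 3 | $1-\bar p$ | $0$ | $0$ |

Complete the population by (3), and pass to the reduced procedure of Lemma 2.

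Given the parameters, $\mathbb Ed_i^2=v$, $\mathbb Ed_i^4=3v^2/p$ and $\mathbb E(d_i^2+\tau_i^2)=R_vv+O(\mu^2+\beta^2)$. Also $\sum_iu_i^2\le\sum_i\tau_i^2$. Each $u_i$ is a linear combination of independent centered sub-Gaussian variables, with a coefficient vector of norm at most one. Standard tail bounds therefore show that $\mathcal F\in\mathcal P_B$ outside a negligible event.

Let $N_1$ count the pairs with label 1. Let $\mathcal G$ be the event that the coupling succeeds, that $\mathcal F\in\mathcal P_B$, and that both $B\nu$ and $N_1s^2$ lie within $B^{5/8}$ of $Bv$. Its complement is negligible.

**Step 2: A bound on coverage.** Let $H=B|\mathcal C|/2$. Let $k$ be the possibly random number of broken pairs, and put $M=\lceil B^{5/8}\rceil$ and $k'=\min(k,M)$. Let $J$ count the labels 1 and 2 among the first $k'$ broken pairs. Each decision to break precedes any observation of that pair, so $\mathbb E[J\mid v]=\bar p\,\mathbb E[k'\mid v]$.

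Given $v$ and $m_2$, the variable $m_1$ is normal with precision $\lambda=(1+\varphi^2)B^{1/3}$. Condition further on all labels and observations, and apply Lemma 3 to the pairs with label 1. Each broken pair with label 2 contributes an additional variance $w^2$. Thus $B\bar\Delta$ is conditionally normal, with variance at least
$$W=N_1s^2+Jw^2-\lambda s^4.$$
On $\mathcal G$, $W=Bv\{1+O(B^{-3/8})\}$. On this event define
$$t=\frac{H}{z\sqrt W}-1,\qquad \zeta=\sqrt{\frac W{B\nu}}-1=O(B^{-3/8}).$$
An interval of given length has the greatest normal probability when it is centered at the mean. Validity therefore implies
$$\mathbb E[\Psi(z(1+t))-\Psi(z);\mathcal G]\ge-O(B^{-2}).\tag{7}$$

**Step 3: The two costs.** By the definition of relative length,
$$\rho_B\ge\mathbb E[(1+t)(1+\zeta);\mathcal G].\tag{8}$$
On $\mathcal G$, $\zeta=(W-B\nu)/(2Bv)+O(B^{-3/4})$. The displayed fraction has bounded second moment, so its expectation over $\mathcal G^c$ is $O(B^{-1})$. Both $N_1s^2$ and $B\nu$ have conditional mean $Bv$. Hence
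$$\mathbb E[\zeta;\mathcal G]=\frac{\mathbb E[R_vk']}{2B}+O(B^{-2/3}).\tag{9}$$

For $t\ge-1$, define
$$\ell(t)=t-\frac{\Psi(z(1+t))-\Psi(z)}{z\Psi'(z)}.$$
This function is convex, with $\ell(0)=\ell'(0)=0$ and $\ell''(0)=z^2$. It is therefore bounded below by a positive multiple of $\min(t^2,|t|)$. For large $B$, it follows that $|t\zeta|\le\varepsilon\ell(t)+O(B^{-3/4})$ on $\mathcal G$. Combining this with (7)–(9),
$$\rho_B-1\ge(1-\varepsilon)\,\mathbb E[\ell(t);\mathcal G]+\frac{\mathbb E[R_vk']}{2B}-O(B^{-2/3}).\tag{10}$$

Let $\hat v$ be the point of $U$ nearest to $H^2/(z^2B)$. It is a function of the reported interval alone. We claim that, for $U$ short enough, on $\mathcal G$,
$$\ell(t)\ge(1-\varepsilon)^2\,\frac{z^2(\hat v-v)^2}{8v^2}-O(B^{-3/4}).\tag{11}$$

To see this, choose $t_0\in(0,1)$ such that $\ell(t)\ge(1-\varepsilon)z^2\{(1+t)^2-1\}^2/8$ for $|t|\le t_0$. In that range, $|\hat v-v|/v\le|(1+t)^2-1|+O(B^{-3/8})$, and (11) follows. For $|t|>t_0$, $\ell(t)$ exceeds a positive constant that does not depend on $U$, while $|\hat v-v|$ is at most the length of $U$. This proves the claim.

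**Step 4: Information about $v$.** Hold $\mu$ and $\beta$ fixed. The law of $d_i$ is the exponential tilt of $(1-p_0)\delta_0+p_0\mathcal N(0,1)$ by $\exp\{(1-s^{-2})d_i^2/2\}$, where $\delta_0$ is the point mass at zero. Its mean parameter is $v$. A broken pair therefore has Fisher information
$$\frac1{\operatorname{var}(d_i^2)}=\frac1{(3/p-1)v^2}.$$

An intact pair has $Y_i=0$ with probability $1-\bar p$. Otherwise $Y_i-\mu$ has density
$$f(y)=\varphi\,\phi_w(y-(1-\varphi)\beta)+(1-\varphi)\,\phi_w(y+\varphi\beta),$$
where $\phi_w$ is the $\mathcal N(0,w^2)$ density. This depends on $v$ only through $\varphi$, which stays in a compact subset of $(0,1)$.

At $\beta=0$ we have $f=\phi_w$ and $\partial_\beta f=0$, for every $\varphi$. For $|\beta|\le1$, Taylor's theorem then gives
$$|\partial_\varphi f(y)|\le C\beta^2e^{C|y|}\phi_w(y),\qquad\text{while}\qquad f(y)\ge C^{-1}e^{-C|y|}\phi_w(y).$$
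The information is thus $O(\beta^4)$. The same holds for $|\beta|>1$, since the information is $O(1+\beta^2)$ even when the label is observed. As $\mathbb E\beta^4=3B^{-2/3}$, all intact pairs together contribute $O(B^{1/3})$ on average.

**Step 5: Conclusion.** Stop the experiment at the $M$th broken pair, if there is one. In that case, let $\tilde v$ be the mean of the $M$ observed values of $d_i^2$. Otherwise let $\tilde v=\hat v$. The sum of $d_i^2-v$ over the first $k'$ broken pairs is a stopped martingale with second moment $O(M)$. Hence
$$\mathbb E(\tilde v-v)^2\le\mathbb E(\hat v-v)^2+O(B^{-5/8}).\tag{12}$$

We now use the van Trees inequality (Gill and Levit, 1995). For a smooth one-parameter model, and a smooth prior density vanishing at the ends of a compact interval, it states that every estimator has Bayes mean squared error at least $1/(\bar{\mathcal I}+\mathcal I_0)$. Here $\bar{\mathcal I}$ is the prior mean of the Fisher information, and $\mathcal I_0$ is the information of the prior.

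In the stopped experiment, the decision probabilities do not involve $v$. The score is a sum of martingale differences, so the informations of the observed pairs add in expectation. Apply the inequality given $(\mu,\beta)$, and average using Jensen's inequality. By Step 4,
$$\mathbb E(\tilde v-v)^2\ge\Big\{\mathbb E\Big[\frac{k'}{(3/p-1)v^2}\Big]+CB^{1/3}\Big\}^{-1}.\tag{13}$$

Write $\bar k=\mathbb Ek'$. As $U$ shrinks, $v$, $3/p$ and $R_v$ converge uniformly to $p_0$, $\kappa_0$ and $R_0$. For $U$ short enough, (10)–(13) therefore yield
$$\rho_B-1\ge(1-\varepsilon)^4\Big\{\frac{z^2(\kappa_0-1)}{8(\bar k+C'B^{1/3})}+\frac{R_0\bar k}{2B}\Big\}-O(B^{-5/8}).\tag{14}$$

By the arithmetic–geometric mean inequality, the expression in braces is at least $\frac z2\sqrt{(\kappa_0-1)R_0/B}-O(B^{-2/3})$. Multiply by $\sqrt B$ and let $B\to\infty$. Then let $\varepsilon\downarrow0$, $\kappa_0\uparrow\kappa$ and $R_0\uparrow R$. This proves the first assertion.

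For nonrandom $k$, we have $\bar k/\sqrt B=\min(k,M)/\sqrt B\to x$. The second assertion follows from (14) by the same limits. ∎

## Appendix D: Proof of Proposition 2

Fix $R_0\in(1,R)$ and $s^2\in\{1,R_0\}$. Draw $\mu\sim\mathcal N(0,1)$. Given $\mu$, draw independent $d_i\sim\mathcal N(0,s^2)$ and $\tau_i\sim\mathcal N(\mu,R_0-s^2)$. The population (3) belongs to $\mathcal P_B$ with probability tending to one.

Apply Lemmas 2 and 3 with $w^2=R_0$ and $\lambda=1$, taking $f=0$ in part (a). Then $V/B$ converges in probability to $V_s=s^2+R_0f/(1-f)$. With $H=B|\mathcal C|/2$, validity implies
$$\mathbb E\,\Psi\big(H/\sqrt{BV_s}\big)\ge1-\alpha-o(1).\tag{15}$$
Since $\Psi(t)\le\Psi(z)+\Psi'(z)(t-z)$ for $t\ge0$, it follows that $\mathbb E[H;\mathcal G]\ge\{z-o(1)\}\sqrt{BV_s}$ for any events $\mathcal G$ with probability tending to one.

For (b), take $s^2=1$. Let $\mathcal G$ be the event that the coupling succeeds, $\mathcal F\in\mathcal P_B$ and $|\nu-1|\le B^{-1/4}$. Then $\liminf\rho_B\ge\{1+R_0f/(1-f)\}^{1/2}$.

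For (a), the reduced procedure sees only the $Y_i$. Given $\mu$, these are independent $\mathcal N(\mu,R_0)$ under either value of $s^2$, so $H$ has the same law under both priors. Inequality (15) with $V_s=R_0$ therefore also holds under the prior with $s^2=1$. The same event $\mathcal G$ then gives $\liminf\rho_B\ge\sqrt{R_0}$.

In both parts, let $R_0\uparrow R$. ∎
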